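\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\U}{\mathcal U}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Exponentially Convergent Optimal Control of Nonlinear Systems with Unknown Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how fast an optimal feedback controller for an unknown nonlinear system can be computed from a fixed dataset by tuning a Koopman predictor, a critic and a policy together. For such a scheme, Hao, Heredia and Mou bound the smallest squared gradient of a surrogate cost over $K$ iterations by $O(K^{-1/4})$. We keep their function classes and one-step predictions, modify the updates, and prove that the true cost of the last policy converges exponentially to the global optimum, uniformly in the initial state. The method has a single loop and constant step sizes, and it may start anywhere. The control problem may be nonconvex, and the critic has to represent only the optimal cost. The result requires an excitation condition, a covering condition on the known features, and a nondegenerate optimum. An explicit error bound is given for the case where nondegeneracy or exact representation fails. For the unmodified scheme, under a uniform rank condition, we sharpen the rate to $o(K^{-3/4})$, and to $o(K^{-1})$ with a constant policy step, and we show that it can remain suboptimal.
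\end{abstract}

\section{Introduction}
Actor--critic methods \cite{konda} seek an optimal controller by alternating small updates of a cost estimate and of a policy. For deterministic policies on general systems, the usual guarantee is approximate stationarity \cite{xiong}. Recent global results rely on further structure. Hamza and Chen \cite{hamza} bound the optimality gap of the last iterate of a single-loop method on finite Markov decision processes. Zorba, \v Si\v ska and Szpruch \cite{zorba} treat entropy-regularized problems on general spaces. Their critic must represent the action value of every policy, and their geometric rate uses inner loops of growing length. Na and Lee \cite{na} obtain a geometric rate with a single loop for the linear quadratic regulator.

When the dynamics are nonlinear and unknown, Koopman methods supply a predictor that is linear in lifted states and inputs \cite{korda}. Hao, Heredia and Mou \cite{hao} learn such a predictor inside an actor--critic loop and call the result policy gradient with deep Koopman representation (PGDK). Their main theorem \cite[Theorem 1]{hao} states that
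\begin{equation}\label{old}
\min_{k<K}\|\nabla\hat J_k(\theta^\mu_k)\|^2=O(K^{-1/4}),
\end{equation}
where $\hat J_k$ is a one-step surrogate of the cost. This bound concerns the best iterate, and it does not control the true cost.

Another line of work imposes the Bellman inequality on a linear critic and then maximizes the critic \cite{schweitzer,defarias,mehta}. Lakshminarayanan, Bhatnagar and Szepesv\'ari \cite{laksh} and Shariff and Szepesv\'ari \cite{shariff} showed that it suffices to impose the inequality at states whose features cover those of all other states. Zanette et al.\ \cite{zanette} use such anchor states to stabilize value iteration. These three papers need only a good approximation of the optimal value function. They consider finitely many actions and a given model or simulator.

This paper brings the Bellman inequality and anchor states into the PGDK architecture. Its contributions are the following:
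\begin{itemize}
\item A single-loop method is given for which \eqref{old} is replaced by an exponential last-iterate bound on the true optimality gap and on the surrogate gradient (Theorem~\ref{main}). To our knowledge, this is the first global exponential rate for a single-loop actor--critic method with nonlinear dynamics, continuous inputs and a nonconvex cost, in which the critic represents only the optimal cost.
\item An explicit finite-time bound is proved without nondegeneracy and in the presence of representation errors (Theorem~\ref{robust}).
\item For PGDK itself, \eqref{old} is sharpened (Theorem~\ref{pgdk}). An example shows that its updates must be changed if the optimum is to be reached.
\end{itemize}
As in \cite{hao}, the system is deterministic and the cost is bounded and discounted. The stochastic and undiscounted results cited above are therefore not special cases of ours.

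Section~\ref{problem} states the problem, and Section~\ref{results} gives the method and its analysis. Section~\ref{examples} works out two examples, and Section~\ref{conclusion} concludes. All proofs are in the Appendix.

\textbf{\emph{Notations.}} We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $A'$ for the transpose, and $a_+=\max\{a,0\}$. The projection onto a closed convex set $\mathcal S$ is $\Pi_{\mathcal S}$. The letter $\Gamma$, with or without a subscript, denotes a positive deterministic constant that does not depend on the iteration index.

\section{The Problem}\label{problem}
The system is
\begin{equation}
x(t+1)=f(x(t),u(t)),\qquad f:\X\times\U\to\X,
\end{equation}
where $\X\subset\R^n$, and $\U\subset\R^m$ is compact and convex with nonempty interior. The map $f$ is known only through tuples $(x_i,u_i,x_i^+)$, $i=1,\dots,N$, with $x_i^+=f(x_i,u_i)$. A bounded stage cost $c$ and a discount factor $\gamma\in(0,1)$ are given.

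A policy is a known map $\mu(x,\theta^\mu)\in\R^m$ with $\theta^\mu\in\R^q$. Its cost from $x(0)=x$ is
\[
J(x,\theta^\mu)=\sum_{t\ge0}\gamma^tc(x(t),u(t)),\qquad u(t)=\Pi_\U\,\mu(x(t),\theta^\mu).
\]
In \cite{hao} the policy takes values in $\U$, so the projection has no effect there.

Let $J^*(x)$ be the infimum of the cost over all input sequences, and define
\[
D(x,u)=c(x,u)+\gamma J^*(f(x,u))-J^*(x).
\]
The Bellman equation says that $\inf_{u\in\U}D(x,u)=0$. Since $J^*$ is bounded, telescoping along any trajectory gives
\begin{equation}\label{perf}
\sum_{t\ge0}\gamma^tc(x(t),u(t))-J^*(x(0))=\sum_{t\ge0}\gamma^tD(x(t),u(t)).
\end{equation}
The parameters that represent an optimal controller thus form the set
\[
\Theta^*=\{\theta:\ \mu(x,\theta)\in\U\text{ and }D(x,\mu(x,\theta))=0\text{ for all }x\in\X\}.
\]
Following \cite{hao}, we suppose that $\Theta^*\ne\emptyset$. The \textbf{problem of interest} is to generate $\theta_k^\mu$ from the data so that $\sup_x[J(x,\theta_k^\mu)-J^*(x)]$ tends to zero quickly.

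We use the approximators of \cite{hao}. The lifting is $g(x,\theta^f)=\phi_f(x)\theta^f$, with $\phi_f(x)\in\R^{r\times p}$ and $\|\phi_f\|\le1$. The critic is $V(x,\theta^J)=\phi(x)'\theta^J$, with $\phi:\R^n\to\R^s$ and $\|\phi\|\le1$.

\begin{remark}
The smoothness used in the proof of \cite[Theorem 1]{hao} is assumed throughout. The gradient $\nabla_uc(x,\cdot)$ is bounded and Lipschitz on $\U$. The Jacobian of $\phi$ is bounded by $L_1$ and is $L_2$-Lipschitz. The Jacobian of $\mu(x,\cdot)$ is bounded by $L_\mu$ and is $L_{\mu\mu}$-Lipschitz. All constants are uniform in $x$.
\end{remark}

\section{Main Results}\label{results}
We first recall PGDK and explain what keeps it from the optimum. We then define the new updates and state their guarantees.

\subsection{Challenges and Key Ideas}
PGDK is built on the two losses
\begin{align*}
\mathbf L_f&=\frac1{2N}\sum_i\Big(\|g(x_i^+,\theta^f)-Ag(x_i,\theta^f)-Bu_i\|^2+\|x_i^+-Cg(x_i^+,\theta^f)\|^2\Big),\\
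\mathbf L_J&=\frac1{2N}\sum_i\big(c(x_i,u_i)+\gamma V(x_i^+,\theta^J)-V(x_i,\theta^J)\big)^2.
\end{align*}
Let $\Omega$ be the open set of $\theta^f$ for which the vectors $g(x_i^+,\theta^f)$ span $\R^r$ and the vectors $(g(x_i,\theta^f),u_i)$ span $\R^{r+m}$. PGDK requires $\theta_k^f\in\Omega$, lets $(A_k,B_k,C_k)$ minimize $\mathbf L_f$ at $\theta^f_k$, and sets
\begin{equation}\label{oldalg}
\begin{gathered}
\theta^f_{k+1}=\theta^f_k-\alpha^f_k\nabla_{\theta^f}\mathbf L_f(A_k,B_k,C_k,\theta_k^f),\\
\theta^J_{k+1}=\theta^J_k-\alpha^J\nabla\mathbf L_J(\theta^J_k),\qquad
\theta^\mu_{k+1}=\theta^\mu_k-\alpha^\mu_k\nabla\hat J_k(\theta^\mu_k).
\end{gathered}
\end{equation}
Here the predictor is $\hat f_k(x,u)=C_k(A_kg(x,\theta^f_{k+1})+B_ku)$, and
\begin{equation}\label{surrogate}
\hat J_k(\theta)=\frac1N\sum_i\Big(c(x_i,\mu(x_i,\theta))+\gamma V\big(\hat f_k(x_i,\mu(x_i,\theta)),\theta^J_{k+1}\big)\Big).
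\end{equation}

There are three obstacles. First, $\mathbf L_f$ is nonconvex. However, only the product $\hat f_k$ enters \eqref{surrogate}, and this product can be learned by linear regression.

Second, $\mathbf L_J$ does not involve $\theta^\mu$, so the critic evaluates the policy that produced the data. Evaluating the current policy instead would require its cost to be representable. We avoid policy evaluation by treating the two signs of the temporal difference (TD) error differently. A violation of the Bellman inequality is corrected at the worst anchor state, as in the relaxation method \cite{agmon}. Slack is used to raise the average of the critic. The size of this push is proportional to the slack, in the spirit of Polyak's step size \cite{polyak}. It therefore vanishes at the solution, which allows exact convergence with a constant step.

Third, the one-step cost may have many local minima in $u$. We let a gradient step compete with random inputs and fit the policy to the winners. These devices come from random search \cite{solis} and amortized $Q$-learning \cite{wiele}. The analysis shows that random inputs are needed only to enter a region which the iterates then never leave.

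\subsection{The Proposed Framework}
Fix anchor states $y_1,\dots,y_M\in\X$. They may be the observed states $x_i$ or any other states, because no transitions are observed at them. Put
\[
\omega=\lambda_{\min}\Big(\frac1M\sum_j\phi(y_j)\phi(y_j)'\Big),\qquad
\kappa=(1-\gamma)\omega,\qquad
\nu=\frac{1-\gamma}M\sum_j\phi(y_j).
\]
The method stores one input $a_{j,k}\in\U$ for each anchor. The critic parameter is kept in the ball $\mathcal B=\{\theta:\|\theta\|\le R\}$.

\textbf{Dynamics approximation.} Let $z(x,u)=(\operatorname{vec}\phi_f(x),u)\in\R^{rp+m}$. Every Koopman predictor can be written as
\begin{equation}\label{product}
C(Ag(x,\theta^f)+Bu)=Hz(x,u),\qquad H=[\,(\theta^f)'\otimes CA\quad CB\,].
\end{equation}
With $z_i=z(x_i,u_i)$ and $\Sigma=\frac1N\sum_iz_iz_i'$, we update
\begin{equation}\label{model}
H_{k+1}=H_k-\frac1{N\|\Sigma\|}\sum_i(H_kz_i-x_i^+)z_i'.
\end{equation}
The predicted one-step cost is $Q_k(x,u)=c(x,u)+\gamma V(H_kz(x,u),\theta^J_k)$.

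\textbf{Cost function approximation (critic).} Define
\[
\delta_{j,k}=V(y_j,\theta^J_k)-Q_k(y_j,a_{j,k}),\qquad
P_k=\max_j(\delta_{j,k})_+,\qquad S_k=\max_j(-\delta_{j,k})_+.
\]
For an index $j$ that maximizes $\delta_{j,k}$, let $\psi_k=\phi(y_j)-\gamma\phi(H_kz(y_j,a_{j,k}))$. This is the gradient of $\delta_{j,k}$ in the critic parameter. The update is
\begin{equation}\label{critic}
\theta^J_{k+1}=\Pi_{\mathcal B}\Big(\theta^J_k-\frac1{16}(P_k\psi_k-\eta S_k\nu)\Big),\qquad\eta=\frac\kappa{68}.
\end{equation}

\textbf{Policy update (actor).} For each $j$, draw a set $\mathcal W_{j,k}$ of $b_k\ge1$ uniform samples from $\U$. With a constant $L>0$ specified below, set
\begin{equation}\label{actor}
\begin{aligned}
\tilde a_{j,k}&=\Pi_\U\Big(a_{j,k}-\frac1{2L}\nabla_uQ_{k+1}(y_j,a_{j,k})\Big),\\
a_{j,k+1}&\in\arg\min\big\{Q_{k+1}(y_j,u):\ u\in\{\tilde a_{j,k},\ \Pi_\U\mu(y_j,\theta^\mu_k)\}\cup\mathcal W_{j,k}\big\}.
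\end{aligned}
\end{equation}
Let $F_k(\theta)=\big(\frac1M\sum_j\|\mu(y_j,\theta)-a_{j,k}\|^2\big)^{1/2}$. Draw a standard Gaussian vector $v_k\in\R^q$ and set
\begin{equation}\label{policy}
\tilde\theta_k=\theta^\mu_k-\frac1{2L_\mu^2}\nabla\big(\tfrac12F_{k+1}^2\big)(\theta_k^\mu),\qquad
\theta^\mu_{k+1}\in\arg\min_{\theta\in\{\tilde\theta_k,v_k\}}F_{k+1}(\theta).
\end{equation}
All draws are independent, the $b_k$ are deterministic, and ties are broken by a fixed rule.

\medskip\noindent\textbf{Algorithm 1.} Choose any $H_0$, $\theta_0^J\in\mathcal B$, $a_{j,0}\in\U$ and $\theta_0^\mu$. For $k=0,1,2,\dots$, apply \eqref{model}, \eqref{critic}, \eqref{actor} and \eqref{policy} once each.

\subsection{Analysis}
The first assumption is \cite[Assumption 1]{hao}, imposed only on the optimal cost.

\begin{assumption}\label{A1}
The map $f$ has the form \eqref{product} on $\X\times\U$, and $J^*=V(\cdot,\theta^{J*})$ on $\X$ for some $\theta^{J*}\in\mathcal B$.
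\end{assumption}

The lifted state is not required to evolve linearly. When $\omega>0$, the radius $R=\sup|c|/((1-\gamma)\sqrt\omega)$ is always large enough. Under Assumption~\ref{A1}, $\nabla_uD(x,\cdot)$ is Lipschitz on $\U$ uniformly in $x$, and $L$ in \eqref{actor} is taken to be any such Lipschitz constant.

\begin{assumption}\label{A2}
(i) Every $z(x,u)$ with $(x,u)\in\X\times\U$ lies in the span of $z_1,\dots,z_N$. (ii) We have $\omega>0$, and every $\phi(x)$ with $x\in\X$ lies within distance $\kappa/4$ of the convex hull of $\phi(y_1),\dots,\phi(y_M)$.
\end{assumption}

Part (i) can be met with $N\le rp+m$ transitions. Part (ii) is an approximate form of the anchor condition of \cite{zanette,shariff} and does not involve $f$ or $c$. It can be met whenever the components of $\phi$ are linearly independent on $\X$. Indeed, draw the anchors independently from a distribution with full support in $\X$. Almost surely, $\omega$ then has a positive limit as $M\to\infty$, while the largest distance in (ii) tends to zero. Neither $N$ nor $M$ depends on the desired accuracy.

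\begin{assumption}\label{A3}
Each $D(y_j,\cdot)$ has a unique zero $u_j^*\in\U$, and there are $\sigma,\bar D,\sigma_\mu,\bar F>0$ with the following properties.

(i) $D(y_j,u)\ge\sigma\|u-u_j^*\|^2$ on $\U$, and $D(y_j,\cdot)$ is convex on $\{u\in\U:\sigma\|u-u_j^*\|^2\le\bar D\}$.

(ii) The function $F(\theta)=\big(\frac1M\sum_j\|\mu(y_j,\theta)-u_j^*\|^2\big)^{1/2}$ satisfies $F(\theta)\ge\sigma_\mu\dist(\theta,\Theta^*)$ whenever $F(\theta)\le\bar F$.
\end{assumption}

Under Assumption~\ref{A1}, compactness gives (i) if each $D(y_j,\cdot)$ is $C^2$ near its unique minimizer and has a positive definite Hessian there. Any number of other local minima is allowed. Part (ii) says that the anchors identify the optimal policy. For a policy $\mu=\Phi(x)\theta^\mu$, it holds if $\sum_j\Phi(y_j)'\Phi(y_j)$ is invertible. By decreasing the constants, we may suppose that $\sigma\le L$ and $\sigma_\mu\le L_\mu$. Algorithm 1 does not use the constants of Assumption~\ref{A3}.

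Representation errors are measured as follows. Let $H^\circ$ minimize $\sum_i\|Hz_i-x_i^+\|^2$. If Assumption~\ref{A1} fails, let $\theta^{J*}$ be any fixed point of the ball $\mathcal B$. Put
\[
\epsilon_f=\sup_{\X\times\U}\|H^\circ z-f\|,\qquad
\epsilon_J=\sup_\X|J^*-V(\cdot,\theta^{J*})|,\qquad
\bar z=\sup_{\X\times\U}\|z\|.
\]
Let $\lambda_f$ be the smallest positive eigenvalue of $\Sigma/\|\Sigma\|$, and define
\begin{gather*}
\iota_k=(1-\lambda_f)^k\|H_0-H^\circ\|,\qquad
\chi_\infty=RL_1\epsilon_f+2\epsilon_J,\qquad
\chi_k=\chi_\infty+RL_1\bar z\,\iota_k,\\
d_k=\|\theta^J_k-\theta^{J*}\|,\qquad
D_k=\max_jD(y_j,a_{j,k}),\qquad
\xi_k=\max_j\min_{u\in\mathcal W_{j,k}}D(y_j,u).
\end{gather*}

We treat the blocks in turn, beginning with the predictor.

\begin{lemma}\label{Lmodel}
Under Assumption~\ref{A2}(i), $\|H_kz-f\|\le\bar z\iota_k+\epsilon_f$ on $\X\times\U$. If Assumption~\ref{A1} also holds, then $\chi_\infty=0$ and $\|\nabla_uQ_k-\nabla_uD\|\le\Gamma_1(d_k+\iota_k)$ on $\X\times\U$.
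\end{lemma}

The next lemma is the central estimate. Let $w_k(x)=\phi(x)'(\theta^J_k-\theta^{J*})$, and measure the error of the stored inputs by
\begin{equation}\label{Edef}
h_{j,k}(u)=D(y_j,u)+\gamma w_k(f(y_j,u))-\gamma\sup_\X w_k,\qquad
E_k=\max_j\big(h_{j,k}(a_{j,k})\big)_+.
\end{equation}
Unlike $D_k$, the quantity $E_k$ can be made small by minimizing $Q_k$ even when the critic is far from correct.

\begin{lemma}\label{Lcritic}
Under Assumption~\ref{A2}, for arbitrary inputs $a_{j,k}\in\U$, the update \eqref{critic} satisfies
\[
d_{k+1}^2\le(1-\rho)d_k^2+\frac{E_k^2+\chi_k^2}{\kappa},\qquad\rho=\frac{\kappa^3}{6000}.
\]
\end{lemma}

Thus the critic contracts globally, up to the errors of the other blocks. The actor satisfies one global estimate and two local ones.

\begin{lemma}\label{Lactor}
(a) Under Assumption~\ref{A2}, $E_k\le D_k\le E_k+2d_k$ and $E_{k+1}\le\xi_k+2\chi_{k+1}$.

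Under Assumptions~\ref{A1}--\ref{A3}, put $\tau=\sigma/(16L)$, $\tau_\mu=\sigma_\mu^2/(16L_\mu^2)$ and $F_*=\min\{\bar F,\sigma_\mu^2/L_{\mu\mu}\}$. Then the following hold.

(b) If $D_k\le\bar D$, then $D_{k+1}\le(1-\tau)D_k+\Gamma_2(d_{k+1}^2+\iota_k^2)$.

(c) Always $F(\theta^\mu_{k+1})\le F(v_k)+2\sqrt{D_{k+1}/\sigma}$. If $F(\theta_k^\mu)\le F_*$, then also
\[
F(\theta^\mu_{k+1})\le(1-\tau_\mu)F(\theta^\mu_k)+3\sqrt{D_{k+1}/\sigma}.
\]
\end{lemma}

These estimates combine to give the main result.

\begin{theorem}\label{main}
Let Assumptions~\ref{A1}--\ref{A3} hold. Run Algorithm 1 from any initial values and with any batch sizes $b_k\ge1$, and put
\[
\mathcal E_k=\sup_{x\in\X}\big[J(x,\theta_k^\mu)-J^*(x)\big]+\|\theta_k^J-\theta^{J*}\|.
\]
Fix any rate
\begin{equation}\label{rate}
0<\varrho<\min\Big\{\lambda_f,\ \frac{(1-\gamma)^3\omega^3}{24000},\ \frac{\sigma}{64L},\ \frac{\sigma_\mu^2}{16L_\mu^2}\Big\}.
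\end{equation}
There are constants $\Gamma,\varrho'>0$ and a random integer $T\ge0$ with $\mathbb P(T>t)\le\Gamma e^{-\varrho't}$ such that, almost surely,
\begin{equation}\label{mainbound}
\mathcal E_k\le\Gamma e^{-\varrho(k-T)}\qquad\text{for all }k\ge0.
\end{equation}
In particular, $\mathbb E\,\mathcal E_k=O(e^{-k\min\{\varrho,\varrho'\}/2})$. If $\mu$ takes values in $\U$, the same bounds hold for $\|\nabla\hat J_k(\theta^\mu_k)\|$, where $\hat J_k$ is \eqref{surrogate} with $\hat f_k=H_{k+1}z$.
\end{theorem}

\begin{remark}\label{Rlinear}
One random input per anchor and iteration is enough, and the rate \eqref{rate} does not depend on the batch sizes. Nonconvexity is paid for in the delay $T$. Our bound on $T$ can be very large for small batches, and it deteriorates exponentially in $m$. For a general policy it also depends on the chance that $v_k$ falls near $\Theta^*$. For a linear policy with $\sum_j\Phi(y_j)'\Phi(y_j)$ invertible, the candidate $v_k$ can be omitted. If in addition $\mathcal W_{j,k}$ is replaced by a sufficiently fine fixed grid, the method is deterministic and \eqref{mainbound} holds with $T=0$.
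\end{remark}

When Assumption~\ref{A1} or \ref{A3} fails, there is still an explicit bound for the critic and its greedy controller. Let $Q^\circ=c+\gamma V(H^\circ z,\theta^{J*})$. Let $\ell>0$ be the diameter of $\U$ times a common Lipschitz constant of the functions $Q^\circ(y_j,\cdot)$.

\begin{theorem}\label{robust}
Under Assumption~\ref{A2} alone, for every $K\ge1$,
\begin{equation}\label{finite}
d_K^2\le4R^2(1-\rho)^{K-1}+\frac1\kappa\sum_{k=1}^{K-1}(1-\rho)^{K-1-k}\big(2\xi_{k-1}^2+9\chi_k^2\big),
\end{equation}
and $\mathbb P(\xi_k>t\ell+2\chi_\infty)\le Me^{-b_kt^m}$ for $0<t\le1$. From every initial state, the cost of a controller $x\mapsto\arg\min_{u\in\U}Q_K(x,u)$ exceeds $J^*$ by at most $2(d_K+\chi_K)/(1-\gamma)$. If $b_k\to\infty$, then
\[
\limsup_{K\to\infty}\mathbb E\,d_K^2\le\frac{17\chi_\infty^2}{\kappa\rho},
\]
and the right side is zero under Assumption~\ref{A1}.
\end{theorem}

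The corresponding discussion of representation errors in \cite{hao} assumes a strongly convex cost, which is not needed here. Finally, we return to the unmodified iteration. None of Assumptions~\ref{A1}--\ref{A3} is used for it.

\begin{theorem}\label{pgdk}
Consider PGDK \eqref{oldalg} with a $\U$-valued policy, $0<\alpha_k^f\to0$ and $\alpha^J=(1-\gamma)/4$. Suppose that the $\theta_k^f$ stay in a compact subset of $\Omega$. Then the maps $\nabla\hat J_k$ have a common Lipschitz constant $L_J$. If the positive steps $\alpha^\mu_k$ satisfy $\sum_k\alpha^\mu_k=\infty$ and $\alpha_k^\mu\le1/L_J$ for large $k$, then $\nabla\hat J_k(\theta^\mu_k)\to0$. Moreover,
\[
\min_{k<K}\|\nabla\hat J_k(\theta^\mu_k)\|^2=
\begin{cases}
o(K^{-3/4})&\text{if }\alpha_k^\mu=(k+1)^{-1/4},\\
o(K^{-1})&\text{if }\alpha_k^\mu\equiv\alpha^\mu\in(0,1/L_J].
\end{cases}
\]
\end{theorem}

The first case includes the exact step sizes of \cite[Theorem 1]{hao}. The compactness hypothesis is a uniform version of the rank condition in \cite{hao}. It gives the bounds on $A_k,B_k,C_k$ used there, and it holds whenever $\theta_k^f$ converges within $\Omega$.

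\section{Examples}\label{examples}
Both examples are analytic. In each, $\phi$ is specified on $\X$ and extended smoothly to $\R$, with compact support and $\|\phi\|\le1$.

\subsection{A Linear System on Which PGDK Is Suboptimal}
\textbf{Setup.} Take $\X=\U=[-1,1]$, $f(x,u)=u$, $c=x^2+u^2$ and $\gamma=1/2$. Let $\mu=\tanh\theta^\mu$, $\phi_f(x)=x$ and $\phi(x)=(1,x,x^2)'/2$. The data consist of at least three distinct states with inputs $u_i=(1+x_i)/2$. A constant input $u$ has cost $x^2+3u^2$, and $J^*(x)=x^2$.

\textbf{Analysis.} Every $\theta_0^f\ne0$ lies in $\Omega$ and gives $\mathbf L_f=0$, with $A=0$, $B=\theta^f_0$ and $C=1/\theta_0^f$. Hence $\theta_k^f$ is constant and the predictor is exact.

The function $V^b(x)=(10x^2+8x+10)/7$ has zero TD error on the data. It is the only quadratic with this property. Indeed, the difference $v$ of two such quadratics satisfies $v(x)=\frac12v(\frac{1+x}2)$ at three points, hence everywhere, and this forces $\max_\X|v|=0$. So the critic of PGDK converges to $V^b$. Writing $\bar u_k=\tanh\theta_k^\mu$, we obtain
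\[
\nabla\hat J_k(\theta_k^\mu)=(1-\bar u_k^2)\,\frac{24\bar u_k+4}{7}+o(1).
\]
By Theorem~\ref{pgdk}, every limit point of $\bar u_k$ lies in $\{-1/6,-1,1\}$. The optimality gap of PGDK therefore has lower limit at least $1/12$, although $c$, $g$ and $V^b$ are convex.

On the other hand, $D=3u^2/2$, $F(\theta)=|\tanh\theta|$, and the $z_i$ span $\R^2$. With anchors satisfying Assumption~\ref{A2}(ii), Theorem~\ref{main} applies to the same data.

\subsection{A Nonlinear Nonconvex Problem}
\textbf{Setup.} Take $\X=[-2,2]$, $\U=[-1,1]$, $f(x,u)=\sin3x+u$ and any $\gamma\in(0,1)$. Let $\mu=\theta^\mu x$, $\phi_f(x)=\sin3x$, $\phi(x)=(1,x,x^2)'/5$ and
\[
c(x,u)=x^2-\gamma f(x,u)^2+\Lambda(u-x/4),\qquad\Lambda(v)=v^2+\sin^2(10v).
\]

\textbf{Analysis.} The function $x^2$ solves the Bellman equation, so $J^*=x^2$ and $D=\Lambda(u-x/4)$. At every state, $D(x,\cdot)$ has nonglobal local minima. Assumption~\ref{A3}(i) nevertheless holds with $\sigma=1$ and $\bar D=(\pi/40)^2$, and Assumption~\ref{A3}(ii) holds as soon as one anchor is nonzero. Choose the anchors as in Assumption~\ref{A2}(ii). Any two transitions with linearly independent vectors $(\sin3x_i,u_i)$ then suffice for exponential convergence to the optimal controller $u=x/4$.

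\section{Concluding Remarks}\label{conclusion}
With modified updates, the architecture of \cite{hao} reaches the globally optimal controller at an exponential rate from a fixed finite dataset. The main ingredient is a critic step that contracts globally without evaluating any policy. The exponential rate needs Assumptions~\ref{A2} and \ref{A3}, which are not made in \cite{hao}. The number of anchors may grow exponentially with the state dimension, and the numerical constants have not been optimized. Stochastic transitions and online data collection are not treated.

\section{Appendix}
\subsection{Proof of Lemma~\ref{Lmodel}}
The normal equations for $H^\circ$ and \eqref{model} give $H_{k+1}-H^\circ=(H_k-H^\circ)(I-\Sigma/\|\Sigma\|)$. Hence $\|(H_k-H^\circ)v\|\le\iota_k\|v\|$ for every $v$ in $\mathcal Z=\operatorname{span}\{z_i\}$. This proves the first claim.

Under Assumption~\ref{A1}, $f=H^*z$ for some $H^*$. The least-squares residual is then zero, so $H^\circ=H^*$ on $\mathcal Z$, and $\epsilon_f=\epsilon_J=0$. The space $\mathcal Z$ contains the differences $z(x,u)-z(x,\tilde u)$. Since $\U$ has nonempty interior, it contains $\{0\}\times\R^m$. So the last $m$ columns $H_k^u$ and $H^{u*}$ of $H_k$ and $H^*$ satisfy $\|H_k^u-H^{u*}\|\le\iota_k$. Finally,
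\[
\nabla_uQ_k-\nabla_uD=\gamma\big[(H_k^u)'\nabla\phi(H_kz)'\theta_k^J-(H^{u*})'\nabla\phi(f)'\theta^{J*}\big],
\]
and the norm of this vector is at most $RL_1\iota_k+\|H^{u*}\|(RL_2\bar z\iota_k+L_1d_k)$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{Lcritic}}
We drop the index $k$. Write $\Delta=\theta^J-\theta^{J*}$, $Z=E+\chi$, $\overline w=\sup_\X w$ and $\underline w=\sup_\X(-w)$. Note that $|w|\le d$, $\kappa\le1$, $\|\psi\|\le2$ and $\|\nu\|\le1$.

Lemma~\ref{Lmodel} and the definition of $D$ give
\begin{equation}\label{Qid}
\big|Q(x,u)-J^*(x)-D(x,u)-\gamma w(f(x,u))\big|\le\chi-\epsilon_J\qquad\text{on }\X\times\U.
\end{equation}
Since $|V(y_j,\theta^J)-J^*(y_j)-w(y_j)|\le\epsilon_J$, the number $\delta_j$ differs by at most $\chi$ from
\begin{equation}\label{did}
w(y_j)-\gamma w(f(y_j,a_j))-D(y_j,a_j)=w(y_j)-\gamma\overline w-h_j(a_j).
\end{equation}

\subsubsection{Consequences of the Anchor Condition}
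By Assumption~\ref{A2}(ii), some anchor has $w(y_j)\ge\overline w-\kappa d/4$, and some anchor has $-w(y_j)\ge\underline w-\kappa d/4$. Use the right side of \eqref{did} at the first anchor. Use the left side and $D\ge0$ at the second. This gives
\begin{equation}\label{ext}
(1-\gamma)\overline w\le P+Z+\tfrac14\kappa d,\qquad
(1-\gamma)\underline w\le S+Z+\tfrac14\kappa d.
\end{equation}
Because $|w|\le d$ and $\frac1M\sum_jw(y_j)^2\ge\omega d^2$, we have
\begin{equation}\label{mean}
\kappa d\le\frac{1-\gamma}M\sum_j|w(y_j)|.
\end{equation}
Inserting $|w|\le\max\{\overline w,\underline w\}$ and \eqref{ext} into \eqref{mean} gives the lower bound in
\begin{equation}\label{Sb}
\tfrac34\kappa d-P-Z\le S\le2d+Z.
\end{equation}
The upper bound follows from the right side of \eqref{did}. Inserting instead $|w|=2w_+-w$ into \eqref{mean}, and using the first inequality of \eqref{ext}, gives
\begin{equation}\label{push}
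-\nu'\Delta\ge\tfrac12\kappa d-2P-2Z.
\end{equation}

Let $j$ be the index that defines $\psi$, and let $\delta_j^\circ$ be $\delta_j$ computed with $\theta^{J*}$ in place of $\theta^J$. Then $\psi'\Delta=\delta_j-\delta_j^\circ$. Applying \eqref{did} with $w=0$ shows that $\delta_j^\circ\le\chi\le Z$. Therefore
\begin{equation}\label{cut}
P\psi'\Delta\ge P^2-PZ.
\end{equation}

\subsubsection{One-Step Decrease}
Let $G=P\psi-\eta S\nu$, so that $\|G\|^2\le8P^2+2\eta^2S^2$. The projection in \eqref{critic} does not increase the distance to $\theta^{J*}$. By \eqref{push} and \eqref{cut}, the quantity $Y=16(d_k^2-d_{k+1}^2)$ satisfies
\begin{align*}
Y&\ge2G'\Delta-\tfrac1{16}\|G\|^2\\
&\ge\tfrac32P^2-2PZ-4\eta SP+\eta\kappa Sd-4\eta SZ-\tfrac18\eta^2S^2\\
&\ge P^2-4Z^2+\eta\kappa Sd-4\eta SZ-17\eta^2S^2.
\end{align*}
The last line uses $2PZ\le P^2/4+4Z^2$ and $4\eta SP\le P^2/4+16\eta^2S^2$.

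Since $S\le2d+Z$ and $\eta=\kappa/68$, we have $17\eta^2S^2\le\frac12\eta\kappa Sd+\frac14\eta SZ$. Applying both bounds in \eqref{Sb},
\begin{align*}
Y&\ge P^2-4Z^2+\tfrac12\eta\kappa Sd-\tfrac{17}4\eta SZ\\
&\ge P^2-\tfrac12\eta\kappa dP+\tfrac38\eta\kappa^2d^2-9\eta dZ-\big(4+\tfrac{17}4\eta\big)Z^2.
\end{align*}
Now use $\frac12\eta\kappa dP\le P^2+\eta^2\kappa^2d^2/16$ and $9dZ\le\kappa^2d^2/8+162Z^2/\kappa^2$. The result is
\[
Y\ge\Big(\frac14-\frac\eta{16}\Big)\eta\kappa^2d^2-\Big(4+\frac{17\eta}4+\frac{162\eta}{\kappa^2}\Big)Z^2
\ge\frac{\kappa^3}{340}d^2-\frac7\kappa Z^2.
\]
Dividing by $16$ and using $Z^2\le2E^2+2\chi^2$ completes the proof. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{Lactor}}
\subsubsection{Part (a)}
Since $f$ maps into $\X$, \eqref{Edef} gives $D(y_j,\cdot)-2d_k\le h_{j,k}\le D(y_j,\cdot)$. This proves the first claim. By \eqref{Qid}, $Q_{k+1}(y_j,\cdot)$ is within $\chi_{k+1}$ of $h_{j,k+1}$ plus a constant. The selection in \eqref{actor} therefore gives
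\[
h_{j,k+1}(a_{j,k+1})\le\min_{u\in\mathcal W_{j,k}}h_{j,k+1}(u)+2\chi_{k+1}\le\xi_k+2\chi_{k+1}.
\]

\subsubsection{Part (b)}
Fix $j$. Abbreviate $D=D(y_j,\cdot)$, $Q=Q_{k+1}(y_j,\cdot)$, $a=a_{j,k}$, $\tilde a=\tilde a_{j,k}$ and $a^+=a_{j,k+1}$. By Lemma~\ref{Lmodel}, $\|\nabla Q-\nabla D\|\le\epsilon$ on $\U$, where $\epsilon=\Gamma_1(d_{k+1}+\iota_k)$. Smoothness of $D$ and Young's inequality give
\[
D(\tilde a)\le D(a)+\big[\nabla Q(a)'(\tilde a-a)+L\|\tilde a-a\|^2\big]+\frac{\epsilon^2}{2L}.
\]
The point $\tilde a$ minimizes the bracket over $\U$. We compare it with $a+t(u_j^*-a)$, where $t=\sigma/(4L)\le1$.

Since $D(a)\le\bar D$, Assumption~\ref{A3}(i) gives $\|u_j^*-a\|^2\le D(a)/\sigma$ and $\nabla D(a)'(u_j^*-a)\le-D(a)$. The bracket is therefore at most
\[
-tD(a)+t\epsilon\|u_j^*-a\|+Lt^2\|u_j^*-a\|^2
\le\Big(-t+\frac{2Lt^2}\sigma\Big)D(a)+\frac{\epsilon^2}{4L}.
\]
It follows that $D(\tilde a)\le(1-2\tau)D(a)+\epsilon^2/L$.

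It remains to check that a competing candidate cannot undo this progress. We have $Q(a^+)\le Q(\tilde a)$, and $Q-D$ is $\epsilon$-Lipschitz on $\U$. Hence
\[
D(a^+)-D(\tilde a)\le\epsilon\Big(\sqrt{D(a^+)/\sigma}+\sqrt{D(\tilde a)/\sigma}\Big)
\le\frac\tau2\big(D(a^+)+D(\tilde a)\big)+\frac{\epsilon^2}{\tau\sigma}.
\]
Because $(1+\tau/2)(1-2\tau)\le(1-\tau/2)(1-\tau)$, we obtain $D(a^+)\le(1-\tau)D(a)+\Gamma\epsilon^2$. Maximizing over $j$ proves (b).

\subsubsection{Part (c)}
Put $e=\sqrt{D_{k+1}/\sigma}$. Then $\|a_{j,k+1}-u_j^*\|\le e$ for all $j$, so $|F_{k+1}-F|\le e$. Thus
\begin{equation}\label{select}
F(\theta^\mu_{k+1})\le\min\{F(\tilde\theta_k),F(v_k)\}+2e,
\end{equation}
which contains the first claim.

Now let $\theta=\theta_k^\mu$ and $\zeta=F(\theta)\le F_*$, and put $G=\nabla(\frac12F^2)(\theta)$. The set $\Theta^*$ is closed. Let $\theta^*$ be a point of it nearest to $\theta$. Then $\mu(y_j,\theta^*)=u_j^*$ and $\|\theta-\theta^*\|\le\zeta/\sigma_\mu$. Taylor's formula for $\mu(y_j,\cdot)$ gives
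\[
G'(\theta-\theta^*)\ge\zeta^2-\tfrac12\zeta L_{\mu\mu}\|\theta-\theta^*\|^2\ge\tfrac12\zeta^2.
\]
Hence $\|G\|\ge\sigma_\mu\zeta/2$. For every $\vartheta\in\R^q$ we also have
\[
\|\nabla(\tfrac12F^2)(\vartheta)-G\|\le(L_\mu^2+L_{\mu\mu}\zeta)\|\vartheta-\theta\|\le2L_\mu^2\|\vartheta-\theta\|.
\]
The exact gradient step $\hat\theta=\theta-G/(2L_\mu^2)$ therefore satisfies
\[
F(\hat\theta)^2\le\zeta^2-\frac{\|G\|^2}{2L_\mu^2}\le(1-2\tau_\mu)\zeta^2.
\]
Finally, $\|\tilde\theta_k-\hat\theta\|\le e/(2L_\mu)$ and $F$ is $L_\mu$-Lipschitz. So $F(\tilde\theta_k)\le(1-\tau_\mu)\zeta+e/2$, and \eqref{select} gives the second claim. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{robust}}
We prove this theorem first, since its estimates are used for Theorem~\ref{main}. By Lemma~\ref{Lcritic} and Lemma~\ref{Lactor}(a),
\begin{equation}\label{global}
d_{k+1}^2\le(1-\rho)d_k^2+\frac{2\xi_{k-1}^2+9\chi_k^2}\kappa,\qquad k\ge1.
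\end{equation}
Iterating from $d_1\le2R$ gives \eqref{finite}.

As in \eqref{Qid}, we have $|Q^\circ-J^*-D|\le\chi_\infty$. Let $u_j^\circ$ minimize $Q^\circ(y_j,\cdot)$ over $\U$. On the set $u_j^\circ+t(\U-u_j^\circ)\subset\U$, this function exceeds its minimum by at most $t\ell$. Since $\inf_uD(y_j,u)=0$, it follows that $D(y_j,\cdot)\le t\ell+2\chi_\infty$ on that set. Its relative volume is $t^m$, so a uniform sample $u$ satisfies
\begin{equation}\label{hit}
\mathbb P\big(D(y_j,u)\le t\ell+2\chi_\infty\big)\ge t^m.
\end{equation}
Independence and a union bound over $j$ give the tail bound for $\xi_k$. The variables $\xi_k$ are uniformly bounded. Hence $b_k\to\infty$ implies $\limsup_k\mathbb E\xi_k^2\le4\chi_\infty^2$, and \eqref{finite} gives the stated upper limit.

By \eqref{Qid}, $|Q_K-J^*-D|\le d_K+\chi_K$. A minimizer $u$ of $Q_K(x,\cdot)$ thus has $D(x,u)\le2(d_K+\chi_K)$. The bound on its cost follows from \eqref{perf}. \hfill$\blacksquare$

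\subsection{Proof of Theorem~\ref{main}}
By Lemma~\ref{Lmodel}, $\chi_k=RL_1\bar z\iota_k$. This sequence is deterministic and decreases geometrically.

\subsubsection{An Invariant Region}
Define
\[
\beta=\frac\rho{2\Gamma_2},\qquad W_k=d_k^2+\beta D_k,\qquad\rho_1=\tfrac12\min\{\rho,\tau\}.
\]
Choose $W_*>0$ so small that
\begin{equation}\label{Wstar}
\frac{W_*}\beta\le\min\Big\{\bar D,\frac{\beta\tau\kappa}4\Big\},\qquad
3\sqrt{\frac{W_*}{\beta\sigma}}\le\frac{\tau_\mu F_*}2.
\end{equation}
Suppose that $W_k\le W_*$. Lemma~\ref{Lactor}(b), Lemma~\ref{Lcritic} and $E_k\le D_k$ give
\begin{equation}\label{local}
\begin{aligned}
W_{k+1}&\le(1+\rho/2)d_{k+1}^2+\beta(1-\tau)D_k+\iota_k^2\\
&\le(1-\rho/2)d_k^2+2D_k^2/\kappa+\beta(1-\tau)D_k+\Gamma_3\iota_k^2\\
&\le(1-\rho_1)W_k+\Gamma_3\iota_k^2.
\end{aligned}
\end{equation}
The last line uses $2D_k/\kappa\le\beta\tau/2$. Consider the three conditions
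\begin{equation}\label{region}
W_k\le W_*,\qquad F(\theta_k^\mu)\le F_*,\qquad\Gamma_3\iota_k^2\le\rho_1W_*.
\end{equation}
By \eqref{local}, \eqref{Wstar} and Lemma~\ref{Lactor}(c), if they hold at $k$, then they hold at $k+1$. This is true for every outcome of the random draws.

\subsubsection{Entry into the Region}
For $\xi_*\in(0,\ell]$ and integers $T_0\ge2$ and $t\ge0$, define the event
\[
\mathcal G_t=\{\xi_k\le\xi_*\text{ for }t\le k<t+T_0\}\cap\{F(v_{t+T_0-1})\le F_*/2\}.
\]
On $\mathcal G_t$, iterate \eqref{global} from $d_{t+1}\le2R$ and use $\chi_{t+i}\le\chi_i$. This gives
\[
d_{t+T_0}^2\le4R^2(1-\rho)^{T_0-1}+\frac{2\xi_*^2}{\kappa\rho}+\frac9\kappa\sum_{i=1}^{T_0-1}(1-\rho)^{T_0-1-i}\chi_i^2.
\]
Lemma~\ref{Lactor}(a) also gives $D_{t+T_0}\le\xi_*+2\chi_{T_0}+2d_{t+T_0}$. The resulting bounds do not depend on $t$, and they tend to zero as $\xi_*\to0$ and $T_0\to\infty$.

We can therefore fix $\xi_*$ and $T_0$ so that $\Gamma_3\iota_{T_0}^2\le\rho_1W_*$ and so that $\mathcal G_t$ implies $W_{t+T_0}\le W_*$. The first claim of Lemma~\ref{Lactor}(c) and \eqref{Wstar} then give $F(\theta^\mu_{t+T_0})\le F_*$. Thus $\mathcal G_t$ implies \eqref{region} for all $k\ge t+T_0$.

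The events $\mathcal G_0,\mathcal G_{T_0},\mathcal G_{2T_0},\dots$ depend on disjoint sets of draws and not on the iterates, so they are independent. By \eqref{hit}, each has probability at least
\[
\pi_0=(\xi_*/\ell)^{mMT_0}\,\mathbb P\big(F(v_0)\le F_*/2\big).
\]
This number is positive, because $F$ is continuous and vanishes on $\Theta^*$. Let $T$ be the first $t\in\{0,T_0,2T_0,\dots\}$ for which $\mathcal G_t$ occurs. Then $\mathbb P(T\ge lT_0)\le(1-\pi_0)^l$ for all integers $l\ge0$, which is the required tail bound.

\subsubsection{The Rate}
Let $t_1=T+T_0$. For $k\ge t_1$, both \eqref{local} and the recursion in Lemma~\ref{Lactor}(c) hold. Condition \eqref{rate} says that $\varrho<\min\{\lambda_f,\rho_1/2,\tau_\mu\}$. Summing geometric series gives first $W_k\le\Gamma e^{-2\varrho(k-t_1)}$ and then $F(\theta_k^\mu)\le\Gamma e^{-\varrho(k-t_1)}$. By Assumption~\ref{A3}(ii),
\begin{equation}\label{params}
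d_k+\dist(\theta_k^\mu,\Theta^*)\le\Gamma e^{-\varrho(k-t_1)},\qquad k\ge t_1.
\end{equation}

The map $\theta\mapsto D(x,\Pi_\U\mu(x,\theta))$ is Lipschitz uniformly in $x$ and vanishes on $\Theta^*$. By \eqref{perf},
\[
\sup_x\big[J(x,\theta)-J^*(x)\big]\le\Gamma\dist(\theta,\Theta^*).
\]
Since $T_0$ is deterministic, this proves \eqref{mainbound} for $k\ge t_1$. For $k<t_1$ it holds after enlarging $\Gamma$, because $\mathcal E_k\le2\sup|c|/(1-\gamma)+2R$. Splitting according to whether $T\le k/2$ gives the bound in expectation.

Suppose now that $\mu$ takes values in $\U$. The map $\theta\mapsto D(x_i,\mu(x_i,\theta))$ has a bounded Lipschitz gradient on $\R^q$. It attains its minimum on $\Theta^*$, so its gradient vanishes there. By Lemma~\ref{Lmodel}, $\|\nabla\hat J_k(\theta_k^\mu)\|$ is uniformly bounded and
\[
\|\nabla\hat J_k(\theta_k^\mu)\|\le\Gamma\dist(\theta_k^\mu,\Theta^*)+L_\mu\Gamma_1(d_{k+1}+\iota_{k+1}).
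\]
The last assertion of the theorem follows from \eqref{params}.

It remains to justify Remark~\ref{Rlinear}. For the linear policy considered there, $L_{\mu\mu}=0$ and the inequality in Assumption~\ref{A3}(ii) holds for all $\theta$. The recursion in Lemma~\ref{Lactor}(c) then holds from $k=0$ without $v_k$, and it keeps $F(\theta_k^\mu)$ bounded. So the conditions on $F$ can be dropped from \eqref{region} and $\mathcal G_t$. A sufficiently fine grid ensures $\xi_k\le\xi_*$ for all $k$, and hence $T=0$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{pgdk}}
\subsubsection{The Predictor and the Critic Move a Finite Distance}
We follow the argument of Absil, Mahony and Andrews \cite{absil}. On $\Omega$, the least-squares matrices $A,B,C$ are rational functions of $\theta^f$ without poles. Hence $\mathcal L(\theta^f)=\min_{A,B,C}\mathbf L_f$ is real analytic on $\Omega$. The partial derivatives of $\mathbf L_f$ in $A,B,C$ vanish at the minimizer, so the first update in \eqref{oldalg} is gradient descent on $\mathcal L$.

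Since $\alpha_k^f\to0$ and the iterates lie in a compact subset of $\Omega$, for large $k$ we have
\[
\mathcal L(\theta_k^f)-\mathcal L(\theta^f_{k+1})\ge\tfrac12\|\nabla\mathcal L(\theta_k^f)\|\,\|\theta^f_{k+1}-\theta^f_k\|.
\]
So $\mathcal L(\theta_k^f)$ eventually decreases to a limit $\mathcal L_\infty$. Put $l_k=\mathcal L(\theta_k^f)-\mathcal L_\infty$.

The \L ojasiewicz inequality (see \cite{absil}) states that near any point $\bar\theta$ an analytic function satisfies $|\mathcal L(\theta)-\mathcal L(\bar\theta)|^a\le\Gamma\|\nabla\mathcal L(\theta)\|$ for some $a\in(0,1)$ and $\Gamma>0$. Cover the compact set of limit points of $\theta_k^f$ by finitely many such neighborhoods, and take the largest $a$ and $\Gamma$. Then $l_k^a\le\Gamma\|\nabla\mathcal L(\theta_k^f)\|$ for all large $k$.

If $l_k=0$ for some large $k$, the sequence is constant from then on. Otherwise, concavity of $l\mapsto l^{1-a}$ gives
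\[
l_k^{1-a}-l_{k+1}^{1-a}\ge(1-a)l_k^{-a}(l_k-l_{k+1})\ge\frac{1-a}{2\Gamma}\|\theta^f_{k+1}-\theta_k^f\|.
\]
In both cases the increments of $\theta_k^f$ are absolutely summable, and its limit lies in $\Omega$. The increments of $A_k,B_k,C_k$ are therefore absolutely summable too.

The loss $\mathbf L_J$ is a linear least-squares loss whose Hessian $\mathcal H$ satisfies $0\preceq\mathcal H\preceq4I$. The increments of $\theta_k^J$ lie in the range of $\mathcal H$ and are multiplied by $I-\alpha^J\mathcal H$ at each step. They therefore decay geometrically.

\subsubsection{The Policy}
The tuples $(A_k,B_k,C_k,\theta^f_{k+1},\theta^J_{k+1})$ are thus bounded and have absolutely summable increments. They do not depend on the policy steps. Since $\mu$ is bounded, the standing smoothness conditions show that $\hat J_k$ and $\nabla\hat J_k$ are uniformly bounded and that the $\nabla\hat J_k$ have a common Lipschitz constant $L_J$. They also show that
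\[
s_k=\sup_\theta|\hat J_{k+1}(\theta)-\hat J_k(\theta)|+\sup_\theta\|\nabla\hat J_{k+1}(\theta)-\nabla\hat J_k(\theta)\|
\]
is at most a constant times the increment of the tuple. Hence $\sum_ks_k<\infty$.

Let $G_k=\|\nabla\hat J_k(\theta_k^\mu)\|$. Once $\alpha_k^\mu\le1/L_J$, the descent lemma gives
\[
\hat J_{k+1}(\theta^\mu_{k+1})\le\hat J_k(\theta_k^\mu)-\tfrac12\alpha_k^\mu G_k^2+s_k.
\]
It follows that $\sum_k\alpha_k^\mu G_k^2<\infty$, and so
\[
\Big(\min_{k<K}G_k^2\Big)\sum_{K/2\le k<K}\alpha_k^\mu\le\sum_{k\ge K/2}\alpha_k^\mu G_k^2\longrightarrow0.
\]
This proves both rates.

Finally, $|G_{k+1}-G_k|\le L_J\alpha_k^\mu G_k+s_k$. For large $k$ this gives
\[
|G_{k+1}^2-G_k^2|\le(3G_k+s_k)(L_J\alpha_k^\mu G_k+s_k),
\]
and the right side is summable. So $G_k^2$ converges. Its limit is zero because $\sum_k\alpha_k^\mu=\infty$. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{konda} V. R. Konda and J. N. Tsitsiklis, ``Actor-critic algorithms,'' in \emph{Advances in Neural Information Processing Systems}, 1999.
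\bibitem{xiong} H. Xiong, T. Xu, L. Zhao, Y. Liang, and W. Zhang, ``Deterministic policy gradient: Convergence analysis,'' in \emph{Uncertainty in Artificial Intelligence}, 2022.
\bibitem{hamza} I. Hamza and Z. Chen, ``Achieving $\epsilon^{-2}$ sample complexity for single-loop actor-critic under minimal assumptions,'' arXiv:2605.13639.
\bibitem{zorba} D. Zorba, D. \v Si\v ska, and L. Szpruch, ``Mirror descent actor-critic methods for entropy regularised MDPs in general spaces: Stability and convergence,'' arXiv:2602.10838.
\bibitem{na} H. Na and D. Lee, ``Geometric convergence of a single-loop actor-critic iteration for discrete-time LQR,'' arXiv:2612.43293.
\bibitem{korda} M. Korda and I. Mezi\'c, ``Linear predictors for nonlinear dynamical systems: Koopman operator meets model predictive control,'' \emph{Automatica}, vol. 93, 2018.
\bibitem{hao} W. Hao, P. C. Heredia, and S. Mou, ``Optimal control of nonlinear systems with unknown dynamics,'' arXiv:2305.15188.
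\bibitem{schweitzer} P. J. Schweitzer and A. Seidmann, ``Generalized polynomial approximations in Markovian decision processes,'' \emph{J. Math. Anal. Appl.}, vol. 110, 1985.
\bibitem{defarias} D. P. de Farias and B. Van Roy, ``The linear programming approach to approximate dynamic programming,'' \emph{Oper. Res.}, vol. 51, 2003.
\bibitem{mehta} P. G. Mehta and S. P. Meyn, ``Convex Q-learning, Part 1: Deterministic optimal control,'' arXiv:2008.03559.
\bibitem{laksh} C. Lakshminarayanan, S. Bhatnagar, and C. Szepesv\'ari, ``A linearly relaxed approximate linear program for Markov decision processes,'' \emph{IEEE Trans. Autom. Control}, vol. 63, 2018.
\bibitem{shariff} R. Shariff and C. Szepesv\'ari, ``Efficient planning in large MDPs with weak linear function approximation,'' in \emph{Advances in Neural Information Processing Systems}, 2020.
\bibitem{zanette} A. Zanette, A. Lazaric, M. J. Kochenderfer, and E. Brunskill, ``Limiting extrapolation in linear approximate value iteration,'' in \emph{Advances in Neural Information Processing Systems}, 2019.
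\bibitem{agmon} S. Agmon, ``The relaxation method for linear inequalities,'' \emph{Canad. J. Math.}, vol. 6, 1954.
\bibitem{polyak} B. T. Polyak, ``Minimization of unsmooth functionals,'' \emph{USSR Comput. Math. Math. Phys.}, vol. 9, 1969.
\bibitem{solis} F. J. Solis and R. J.-B. Wets, ``Minimization by random search techniques,'' \emph{Math. Oper. Res.}, vol. 6, 1981.
\bibitem{wiele} T. Van de Wiele, D. Warde-Farley, A. Mnih, and V. Mnih, ``Q-learning in enormous action spaces via amortized approximate maximization,'' arXiv:2001.08116.
\bibitem{absil} P.-A. Absil, R. Mahony, and B. Andrews, ``Convergence of the iterates of descent methods for analytic cost functions,'' \emph{SIAM J. Optim.}, vol. 16, 2005.
\end{thebibliography}
\end{document}
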